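# When Can Every Correct Hypothesis Be Found with Inverse Entailment?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we strengthen Yamamoto's completeness theorem for inverse entailment from relative subsumption to implication, by adding a fixed library of clauses to the background theory. For every finite first-order language without equality we construct a definite program $D$ over additional symbols, which depends only on the language. For every clausal theory $B$, clause $E$ and Horn clause $H$ of the original language, $H$ is derived from $E$ under $B\wedge D$ iff $B\wedge H\models E$. Two more library clauses, one of them non-Horn, extend this to all clauses $H$, and to all clausal theories $H$ coded as unit clauses. In general no Horn library works for all clauses. We also determine how hard it is to decide whether the rule finds every correct clause without a library. The problem is N3EXPTIME-complete for function-free languages, N2EXPTIME-complete for function-free languages with a fixed arity bound of at least six, and $\Pi^0_2$-complete with function symbols.

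## 1. Introduction

In this paper we study when inverse entailment finds all correct hypotheses. The rule was introduced in [Muggleton, 1995] and is also called bottom generalization. Given a background theory $B$ and an example $E$, it collects the ground literals that are refuted by $B$ and the negation of $E$. It returns the clauses which subsume this *bottom set*.

It was proved in [Yamamoto, 1997] that, if $B\not\models E$, these are exactly the clauses which subsume $E$ relative to $B$. The same paper exhibits a correct hypothesis which the rule misses. It also asks for conditions for completeness that are less restrictive than the known sufficient ones, such as that of [Furukawa *et al.*, 1997].

Later work recovered the missing hypotheses by changing the rule. In [Muggleton, 1998] the bottom set is enlarged for Horn theories, but a clause subsuming the enlarged set need not explain the example (see [Inoue, 2004]). Kernel sets [Ray *et al.*, 2003] and connected theories [Kimber *et al.*, 2009] replace the bottom set by a choice among ground Horn theories. For full clausal logic, sound and complete methods are given by residue hypotheses [Yamamoto and Fronhöfer, 2000], CF-induction [Inoue, 2004], and the inverse subsumption of [Yamamoto *et al.*, 2012]. These methods choose an intermediate theory, negate it, and generalize the result. Different hypotheses may need different choices.

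Our main result is that the original rule, with one bottom set, is sound and complete w.r.t. implication once a fixed *library* is added to $B$. The library depends only on the language, which is assumed finite and without equality. It has linear size and adds no consequences in that language. For Horn hypotheses it is a definite program, so a definite background theory stays definite. For arbitrary hypotheses it has one non-Horn clause, and we show that in general this cannot be avoided.

The library merges several instances of a hypothesis into one. Contracting a Herbrand disjunction by definition by cases is a familiar device in proof theory and in program synthesis [Manna and Waldinger, 1980], and coding formulas as terms is familiar from meta-interpreters. The new point is that, for a suitable choice of cases, four definite clauses express all that is needed to merge instances of a Horn clause.

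We then ask when no library is needed. For function-free languages we give a necessary and sufficient condition and determine the complexity of testing it. We also show that every sound and complete replacement of the bottom set may need triply exponential size. The condition uses a product construction, as do least generalizations [Plotkin, 1971] and their versions for implication [Idestam-Almquist, 1995; Nienhuys-Cheng and de Wolf, 1996]. Tilings were encoded in products in [Willard, 2010; ten Cate and Dalmau, 2012] to obtain NEXPTIME-hardness. We combine this idea with the repeated squaring of a linear order, as used in [Calì *et al.*, 2012].

Section 2 fixes the terminology. Section 3 constructs the library, and Section 4 proves the main theorem. Section 5 gives the condition and the size bound, and Section 6 the complexity results. Section 7 contains some final remarks.

## 2. Preliminaries

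### 2.1. Terminology

We use the standard notions of logic programming [Lloyd, 1987]. Throughout, $\mathcal L$ is a first-order language without equality, with finitely many symbols and at least one constant. It is *function-free* if its only function symbols are constants.

A *clausal theory* is a finite conjunction of universally closed clauses, and its *matrix* is its quantifier-free part. A clause is *Horn* if it has at most one positive literal, and *definite* if it has exactly one. A clause $H$ *subsumes* a set $S$ of literals if $H\theta\subseteq S$ for some substitution $\theta$.

For a clause $E$, we write $\overline E$ for the negation of its matrix, with the variables replaced by new Skolem constants. When $B$ and $E$ are understood, we put $T=B\wedge\overline E$.

### 2.2. Inverse entailment and correct hypotheses

Background theories, examples and hypotheses are written in $\mathcal L$ unless we say otherwise. In particular they contain no Skolem constants.

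**Definition.** $H$ *explains* $E$ under $B$ if $B\wedge H\models E$, that is, if $T\wedge H$ is inconsistent. $H$ is *correct* if, in addition, $B\wedge H$ is consistent.

**Definition.** Let $B'$ be a set of clauses in $\mathcal L$ or in an extension of $\mathcal L$. We put
$$\mathrm{Bot}(E,B')=\{L\mid B'\wedge\overline E\models\neg L\},$$
where $L$ ranges over the ground literals of that language with the Skolem constants added. A clause is *derived* from $E$ under $B'$ if it subsumes $\mathrm{Bot}(E,B')$.

**Definition.** Inverse entailment is *complete for* $(B,E)$ if every clause of $\mathcal L$ which is correct for $E$ under $B$ is derived from $E$ under $B$.

The empty clause subsumes every set. So with any rule of this kind, the consistency of $B\wedge H$ must be tested separately.

**Theorem 1 ([Yamamoto, 1997]).** *Suppose that $E$ is not a tautology and $B\not\models E$. The clauses derived from $E$ under $B$ are exactly those which subsume $E$ relative to $B$ in the sense of [Plotkin, 1971].*

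Our proofs do not depend on this theorem.

**Example 1 ([Yamamoto, 1997]).** Let
$$B_1=(\mathit{even}(0)\leftarrow)\wedge(\mathit{even}(s(x))\leftarrow \mathit{odd}(x)),\qquad E_1=\mathit{odd}(s^3(0))\leftarrow .$$
The bottom set is $\{\mathit{odd}(s^3(0)),\neg \mathit{even}(0)\}$. The clause $H_1=\mathit{odd}(s(y))\leftarrow \mathit{even}(y)$ is correct but is not derived.

## 3. A Library for Merging Instances

We extend $\mathcal L$ by new predicate symbols $\mathit{tr}$ and $\mathit{mix}$, and new function symbols $\mathit{top}$, $\mathit{not}$, $\mathit{and}$, $\mathit{if}$, $\mathit{sel}$ of arities $0,1,2,3,4$. For each predicate symbol $p$ of $\mathcal L$ we also add a function symbol $\hat p$ of the same arity. Let $\Phi$ consist of the function symbols of $\mathcal L$ (including constants), the symbols $\hat p$, and $\mathit{top},\mathit{not},\mathit{and}$.

Write each quantifier-free formula $\varphi$ of $\mathcal L$ with the connectives *true*, $\neg$ and $\wedge$. Its *code* $\hat\varphi$ is the term obtained by replacing these by $\mathit{top}$, $\mathit{not}$ and $\mathit{and}$, and each $p$ by $\hat p$. Variables are left unchanged.

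**Definition.** The definite program $D$ consists of four groups of clauses.

(D1) For each predicate symbol $p$ of $\mathcal L$:
$$\mathit{tr}(\hat p(\bar x))\leftarrow p(\bar x),\qquad p(\bar x)\leftarrow \mathit{tr}(\hat p(\bar x)).$$

(D2)
$$\mathit{tr}(\mathit{top})\leftarrow,\qquad \mathit{tr}(\mathit{and}(x,y))\leftarrow \mathit{tr}(x),\mathit{tr}(y),$$
$$\mathit{tr}(x)\leftarrow \mathit{tr}(\mathit{and}(x,y)),\qquad \mathit{tr}(y)\leftarrow \mathit{tr}(\mathit{and}(x,y)).$$

(D3) The facts $\mathit{mix}(u,x,x,x)\leftarrow$ and $\mathit{mix}(u,x,y,\mathit{if}(u,x,y))\leftarrow$, and for each $f\in\Phi$ of arity $n\ge1$:
$$\mathit{mix}(u,f(\bar x),f(\bar y),f(\bar z))\leftarrow \mathit{mix}(u,x_1,y_1,z_1),\dots,\mathit{mix}(u,x_n,y_n,z_n).$$

(D4) With $\xi$ abbreviating $\mathit{sel}(x,y,x',y')$:
$$\begin{aligned}
\mathit{tr}(z)&\leftarrow \mathit{mix}(\xi,x,x',z),\ \mathit{tr}(x),\\
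\mathit{tr}(z)&\leftarrow \mathit{mix}(\xi,x,x',z),\ \mathit{tr}(x'),\\
\mathit{tr}(y)&\leftarrow \mathit{mix}(\xi,y,y',z),\ \mathit{tr}(z),\ \mathit{tr}(x),\\
\mathit{tr}(y')&\leftarrow \mathit{mix}(\xi,y,y',z),\ \mathit{tr}(z),\ \mathit{tr}(x').
\end{aligned}$$

The theory $D^+$ is $D$ together with the two clauses
$$\mathit{tr}(x),\mathit{tr}(\mathit{not}(x))\leftarrow\qquad\text{and}\qquad\leftarrow \mathit{tr}(x),\mathit{tr}(\mathit{not}(x)).$$

In (D4), think of $y\leftarrow x$ and $y'\leftarrow x'$ as two instances of a hypothesis. The selector $\xi$ picks a false instance if there is one. Otherwise it picks an instance with a true body if there is one. This second preference is what makes the first two clauses of (D4) hold.

We first show that the library adds no consequences in $\mathcal L$.

**Lemma 1.** *Let $\Sigma$ be a consistent set of universal sentences of $\mathcal L$, possibly with Skolem constants. Then $\Sigma\wedge D^+$ is consistent.*

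*Proof.* Let $M$ be a model of $\Sigma$. We define a structure on $M\times\{0,1\}$. Let $\pi$ be the first projection. For the old symbols put $f(\bar u)=(f^M(\pi\bar u),0)$, and let $p(\bar u)$ hold iff $p^M(\pi\bar u)$ holds. An old literal is true under an assignment iff it is true in $M$ under the projected assignment. Hence $\Sigma$ holds.

Fix $m_0\in M$. For a condition $P$, let $[P]$ be $(m_0,1)$ if $P$ holds and $(m_0,0)$ otherwise. Let $\mathit{tr}(u)$ hold iff the second component of $u$ is $1$. Put
$$\mathit{top}=(m_0,1),\qquad \hat p(\bar u)=[p(\bar u)],\qquad \mathit{not}(x)=[\neg\mathit{tr}(x)],$$
$$\mathit{and}(x,y)=[\mathit{tr}(x)\wedge\mathit{tr}(y)],$$
$$\mathit{sel}(x,y,x',y')=[\neg\mathit{tr}(x')\vee(\mathit{tr}(x)\wedge\neg\mathit{tr}(y))].$$
Let $\mathit{if}(u,x,y)$ be $x$ if $\mathit{tr}(u)$ holds and $y$ otherwise. Let $\mathit{mix}(u,x,y,z)$ hold iff $z=\mathit{if}(u,x,y)$.

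The clauses (D1), (D2), the facts in (D3) and the two extra clauses of $D^+$ hold by definition. The premises of a rule in (D3) say that $\bar z=\bar x$ if $\mathit{tr}(u)$ holds, and $\bar z=\bar y$ otherwise. This gives its conclusion.

For (D4), suppose first that $\mathit{tr}(\xi)$ holds. Then $z=x$ in the first two clauses and $z=y$ in the last two, so the first and third clauses hold. In the other two, the premise $\mathit{tr}(x')$ forces $\mathit{tr}(x)\wedge\neg\mathit{tr}(y)$. This gives the conclusion of the second clause and contradicts a premise of the fourth.

Suppose next that $\mathit{tr}(\xi)$ fails. Then $\mathit{tr}(x')$ and $\mathit{tr}(x)\to\mathit{tr}(y)$ hold. Moreover $z=x'$ in the first two clauses and $z=y'$ in the last two. All four clauses follow. ∎

**Lemma 2.** *If $\varphi$ is a possibly empty conjunction of atoms of $\mathcal L$, then $D\models\forall(\mathit{tr}(\hat\varphi)\leftrightarrow\varphi)$. With $D^+$ in place of $D$, this holds for every quantifier-free $\varphi$ of $\mathcal L$.*

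*Proof.* By induction on $\varphi$. Use (D1) for atoms, (D2) for *true* and $\wedge$, and the two extra clauses for $\neg$. ∎

**Lemma 3.** *Let $b$ and $a$ be terms built from variables and symbols in $\Phi$. Let $V$ be either $\mathit{tr}(b)$ or $\mathit{tr}(b)\wedge\neg\mathit{tr}(a)$. Let $\theta,\theta'$ map the variables of $V$ to ground terms, which may contain new symbols and Skolem constants. Then there is a ground substitution $\theta''$ with*
$$D\models (V\theta\vee V\theta')\to V\theta''.$$

*Proof.* If $V=\mathit{tr}(b)$, take $a=\mathit{top}$. Put
$$u=\mathit{sel}(b\theta,a\theta,b\theta',a\theta'),\qquad v\theta''=\mathit{if}(u,v\theta,v\theta')$$
for each variable $v$ of $V$. By (D3) and induction on terms, $D\models\mathit{mix}(u,t\theta,t\theta',t\theta'')$ for every subterm $t$ of $b$ or $a$. By (D4), $D$ therefore implies
$$\mathit{tr}(b\theta)\to\mathit{tr}(b\theta''),\qquad \mathit{tr}(a\theta'')\wedge\mathit{tr}(b\theta)\to\mathit{tr}(a\theta),$$
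and the same two formulas with $\theta'$ in place of $\theta$.

The first formula settles the case $V=\mathit{tr}(b)$. In the other case, assume $\mathit{tr}(b\theta)\wedge\neg\mathit{tr}(a\theta)$. The first formula gives $\mathit{tr}(b\theta'')$ and the second gives $\neg\mathit{tr}(a\theta'')$. The argument for $\theta'$ is the same. ∎

## 4. Completeness of Inverse Entailment with the Library

We can now prove the main theorem.

**Theorem 2.** *Let $B$ be a clausal theory and $E$ a clause of $\mathcal L$.*

1. *A Horn clause $H$ of $\mathcal L$ is derived from $E$ under $B\wedge D$ iff $B\wedge H\models E$.*
2. *A clause $H$ of $\mathcal L$ is derived from $E$ under $B\wedge D^+$ iff $B\wedge H\models E$.*
3. *Let $H$ be a clausal theory of $\mathcal L$ with matrix $\varphi$. The unit clause $\mathit{tr}(\hat\varphi)\leftarrow$ is derived from $E$ under $B\wedge D^+$ iff $B\wedge H\models E$.*

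*Proof.* In each case let $\varphi$ be the matrix of $H$, and let $D'$ be the library in question. The derivability in the statement is equivalent to
$$T\wedge D'\models\neg\varphi\theta\quad\text{for some ground }\theta. \tag{1}$$
In cases 1 and 2 this is the definition of the bottom set. In case 3 it follows from Lemma 2.

If (1) holds, then $T\wedge H\wedge D^+$ is inconsistent. By Lemma 1 so is $T\wedge H$, which means that $B\wedge H\models E$.

Conversely, let $T\wedge H$ be inconsistent. By Herbrand's theorem there are ground substitutions $\theta_1,\dots,\theta_k$, with $k\ge1$, such that
$$T\models\neg\varphi\theta_1\vee\dots\vee\neg\varphi\theta_k .$$
By Lemma 2 we have $D'\models\forall(\neg\varphi\leftrightarrow V)$ for a formula $V$ as in Lemma 3:

- In case 1, let $b$ be the code of the body of $H$. If $H$ has a head, with code $a$, take $V=\mathit{tr}(b)\wedge\neg\mathit{tr}(a)$. Otherwise take $V=\mathit{tr}(b)$.
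- In cases 2 and 3, take $V=\mathit{tr}(\mathit{not}(\hat\varphi))$.

Thus $T\wedge D'\models V\theta_1\vee\dots\vee V\theta_k$. Applying Lemma 3 $k-1$ times gives one $\theta$ with $T\wedge D'\models V\theta$. This is (1). ∎

By Lemma 1, $B\wedge H$ is consistent iff $B\wedge D^+\wedge H$ is. So the library does not affect the consistency test either.

The substitution constructed in the proof is small if equal subterms are shared. Each application of Lemma 3 creates $O(|H|)$ new subterms, where $|H|$ is the length of $H$. Hence $\theta$ needs only $O(k|H|)$ subterms besides those of $\theta_1,\dots,\theta_k$. The proof also applies when $E$ is a clausal theory, since $\overline E$ is then still a ground formula.

**Example 2.** In Example 1 put $c=\mathit{if}(u,0,s^2(0))$, where
$$u=\mathit{sel}\big(\widehat{\mathit{even}}(0),\widehat{\mathit{odd}}(s(0)),\widehat{\mathit{even}}(s^2(0)),\widehat{\mathit{odd}}(s^3(0))\big).$$
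The first clause of (D4) yields $\mathit{even}(c)$ from $\mathit{even}(0)$. Now assume $\mathit{odd}(s(c))$. The third clause yields $\mathit{odd}(s(0))$, then $B_1$ yields $\mathit{even}(s^2(0))$, and the fourth clause yields $\mathit{odd}(s^3(0))$. So both literals of $H_1\{y/c\}$ lie in $\mathrm{Bot}(E_1,B_1\wedge D)$.

The next theorem shows that parts 1 and 2 cannot be combined, even for definite background theories.

**Theorem 3.** *Let $\mathcal L$ contain unary predicates $p,q$, a nullary predicate $\mathit{goal}$ and constants $c_1,c_2$. Let $E=\mathit{goal}\leftarrow$ and $H=p(x),q(x)\leftarrow$. No finite or infinite set $D'$ of Horn clauses, in any extension of $\mathcal L$, has the following property: for every definite program $B$ of $\mathcal L$, $H$ is derived from $E$ under $B\wedge D'$ iff $B\wedge H\models E$.*

*Proof.* Suppose $D'$ has the property. Let $B$ consist of the four clauses $\mathit{goal}\leftarrow r(c_1),r'(c_2)$ with $r,r'\in\{p,q\}$. Then $B\wedge H\models E$. So there is a ground term $t$ such that $B\wedge D'\wedge\neg\mathit{goal}\wedge A$ is inconsistent for both $A=p(t)$ and $A=q(t)$.

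For each such $A$, a single clause of $B$ suffices for the inconsistency. This is trivial if the Horn set $D'\wedge\neg\mathit{goal}\wedge A$ is inconsistent. Otherwise its least Herbrand model violates a clause of $B$, and the Horn set then implies the body of that clause.

Hence $H$ is derived under $B'\wedge D'$ for some $B'\subseteq B$ with at most two clauses. Choose a clause of $B$ outside $B'$. On the domain $\{c_1,c_2\}$, make exactly its two body atoms true. This structure satisfies $B'\wedge H\wedge\neg\mathit{goal}$, contradicting the property for $B'$. ∎

## 5. Comparing the Bottom Set with Exact Sets

In this section $\mathcal L$ is function-free and $B\not\models E$.

**Definition.** A set $S$ of ground literals, in any extension of $\mathcal L$, is *exact* for $(B,E)$ if every correct clause subsumes $S$, and every clause of $\mathcal L$ which subsumes $S$ explains $E$.

By Theorem 2, the infinite set $\mathrm{Bot}(E,B\wedge D^+)$ is exact. We now give a finite exact set.

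Let $U$ consist of the constants of $\mathcal L$ and the Skolem constants. Let $X$ be the nonempty set of Herbrand models of $T$ over $U$. Regard each function $f:X\to U$ as a constant symbol, and identify $c\in U$ with the constant function with value $c$.

**Definition.** $\mathrm{Prod}(E,B)$ is the set of literals $\pm p(f_1,\dots,f_r)$ such that $\pm p(f_1(M),\dots,f_r(M))$ is false in $M$ for every $M\in X$.

**Theorem 4.** *Let $\mathcal L$ be function-free and $B\not\models E$. Then $\mathrm{Prod}(E,B)$ is exact. If $B\wedge E$ is consistent, inverse entailment is complete for $(B,E)$ iff some map $h:U^X\to U$ fixes the constants of $\mathcal L$ and sends $\mathrm{Prod}(E,B)$ into $\mathrm{Bot}(E,B)$.*

*Proof.* A clause $H$ explains $E$ iff for each $M\in X$ some ground instance $H\theta_M$ is false in $M$. A family $(\theta_M)$ amounts to one substitution $v\mapsto(M\mapsto v\theta_M)$. So $H$ explains $E$ iff it subsumes $\mathrm{Prod}(E,B)$.

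Form a clause $H^\times$ of $\mathcal L$ from $\mathrm{Prod}(E,B)$ by replacing each function other than a constant of $\mathcal L$ with its own variable. Then $H^\times$ explains $E$, and every clause which explains $E$ subsumes $H^\times$. In particular $E$ subsumes $H^\times$, so $B\wedge H^\times$ is consistent if $B\wedge E$ is. In that case completeness is equivalent to $H^\times$ being derived, which is the stated condition. ∎

Let $\ell$ be the length of $(\mathcal L,B,E)$, with arities written in unary. There are $N\le\ell^{\ell+1}$ ground atoms over $U$, and $|X|\le2^N$. Hence
$$|\mathrm{Prod}(E,B)|\le 2\ell\cdot\ell^{\,\ell\,2^N}. \tag{2}$$
This is triply exponential in a polynomial of $\ell$. For bounded arities $N$ is polynomial, and the bound is doubly exponential.

The next lemma is used for the lower bounds. In it, and in all later hardness proofs, $E$ is the clause $\mathit{goal}\leftarrow$.

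**Lemma 4.** *Let $\mathcal L$ be function-free and let $B$ be a definite program without facts. Let $(Z_w)_{w\in W}$ be sets of ground atoms such that the complement of each $Z_w$ is a model of $T$, and each Herbrand model of $T$ is disjoint from some $Z_w$. Then:*

1. *$\mathrm{Bot}(E,B)=\bigcap_w Z_w$.*
2. *A clause explains $E$ iff it subsumes every $Z_w$.*
3. *Every nonempty clause which explains $E$ is correct.*

*Proof.* The empty interpretation is a model of $T$. So neither the bottom set nor an explaining clause contains a negative literal. By the assumptions, a positive clause is false in all Herbrand models of $T$ iff it subsumes every $Z_w$. This gives 2, and, applied to ground atoms, it gives 1. For 3, use the interpretation in which all atoms are true. ∎

**Theorem 5.** *For each $n\ge1$ there is a function-free definite program $B$, with five clauses and $O(n)$ symbol occurrences, such that every exact set for $(B,\mathit{goal}\leftarrow)$ has at least $2^{2^{2^n}}$ literals. There is also such a program with $n+4$ clauses and arities at most three for which the lower bound is $2^{2^n}$.*

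*Proof.* Take constants $0,1$ and the clauses
$$\mathit{goal}\leftarrow q(y_1,\dots,y_n,0),\,q(y_1,\dots,y_n,1),$$
$$\mathit{goal}\leftarrow \mathit{nand}(a,b,1-ab)\qquad(a,b\in\{0,1\}).$$
Put $J=\{0,1\}^n$ and $W=\{0,1\}^J$. Let $Z_w$ consist of $\mathit{goal}$, the four $\mathit{nand}$ atoms above, and the atoms $q(j,w_j)$ for $j\in J$. Lemma 4 applies.

Let $F=\{0,1\}^W$, and define $g_j\in F$ by $g_j(w)=w_j$. Take a variable $v_x$ for each $x\in F$. Let $H$ be the disjunction of all atoms $q(j,v_{g_j})$ and $\mathit{nand}(v_x,v_y,v_{1-xy})$. The operation $1-xy$ generates $F$ from the $g_j$. So exactly one substitution sends $H$ into $Z_w$, namely $v_x\mapsto x(w)$. In particular $H$ is correct.

Let $S$ be exact and $H\theta\subseteq S$. If $v_x\theta=v_y\theta$, the clause obtained from $H$ by identifying $v_x$ and $v_y$ also subsumes $S$. It therefore subsumes every $Z_w$, which forces $x(w)=y(w)$ for all $w$. So $\theta$ is injective, and $S$ has at least $|F|=2^{2^{|J|}}$ literals.

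For the second statement, let $J$ be a set of $n$ new constants. Replace the first clause by the clauses $\mathit{goal}\leftarrow q(j,0),q(j,1)$ for $j\in J$, and argue in the same way. ∎

## 6. Deciding Completeness without a Library

We write N2EXPTIME and N3EXPTIME for nondeterministic doubly and triply exponential time.

**Theorem 6.** *Given $\mathcal L$, $B$ and $E$, deciding whether inverse entailment is complete for $(B,E)$ is*

1. *N3EXPTIME-complete for function-free $\mathcal L$;*
2. *N2EXPTIME-complete for function-free $\mathcal L$ with arities at most $r$, for each fixed $r\ge6$;*
3. *$\Pi^0_2$-complete for arbitrary finite $\mathcal L$.*

*Hardness holds even if $B$ is a definite program and $E$ is a nullary atom.*

For the upper bounds in 1 and 2, enumerate the Herbrand interpretations. If $B\models E$, every clause is derived. If $B\wedge E$ is inconsistent, no clause is correct. In both cases accept. Otherwise compute $\mathrm{Bot}(E,B)$ and $\mathrm{Prod}(E,B)$, and guess and check the map $h$ of Theorem 4. By the estimates leading to (2), this stays within the stated time.

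### 6.1. Hardness for function-free languages

A *tile system* consists of a finite nonempty set $K$, relations $\mathit{Hor},\mathit{Ver}\subseteq K^2$, and subsets $K_1,\dots,K_5$ of $K$. A *tiling of side $t$* is a map $\tau:\{0,\dots,t-1\}^2\to K$ such that, for all $i<t-1$ and $k<t$:

- $(\tau(i,k),\tau(i+1,k))\in\mathit{Hor}$ and $(\tau(k,i),\tau(k,i+1))\in\mathit{Ver}$;
- $\tau(0,0)$, $\tau(0,k)$, $\tau(t-1,k)$, $\tau(k,0)$, $\tau(k,t-1)$ lie in $K_1,\dots,K_5$, respectively.

Given a tile system and $n$ in unary, the existence of a tiling is N2EXPTIME-hard for $t=2^{2^n}$ and N3EXPTIME-hard for $t=2^{2^{2^n}}$. This holds already for Wang tiles with a corner seed [Schwarzentruber, 2019, Theorem 3].

Assume $n\ge2$. Put $(\beta,d)=(2,n)$ for part 1 and $(\beta,d)=(n,1)$ for part 2. Let $m=\beta^d$, so that $t=2^{2^m}$ in both cases. For $0\le j<m$, let $\underline j$ be the tuple of the $d$ digits of $j$ in base $\beta$.

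**The program.** The set $U$ of constants is the disjoint union of three sets:

- the *digits* $0,\dots,\beta-1$;
- the *triples* in $\{0,1\}^3$;
- the *colours*, each consisting of a tile in $K$ and a flag "marked" or "unmarked".

The table below defines, for $i=1,\dots,4$, a set $J_i$ of indices, a pattern of triples, and a set $\Gamma_i$ of colour tuples $(c_1,c_2,\dots)$ of the same length as the pattern. The letters $a,b,x,y,z,z'$ denote bits. The expression $\langle x,y\rangle$ means $x$ if $a=0$ and $y$ if $a=1$.

| $i$ | $J_i$ | pattern | condition defining $\Gamma_i$ |
|---|---|---|---|
| 1 | $\{0\}$ | $(a,0,1)$ | $c_1$ is marked |
| 2 | $\{0,\dots,m-1\}$ | $(a,x,y)$, $(a,z,z')$, $(b,\langle x,1\rangle,\langle y,0\rangle)$, $(b,\langle z,x\rangle,\langle z,y\rangle)$, $(b,\langle z',x\rangle,\langle z',y\rangle)$ | if $c_1,c_2$ are marked, so are $c_3,c_4,c_5$ |
| 3 | $\{m-1\}$ | $(b,x,y)$, $(b,x,z)$, $(b,y,z)$, $(b,z,x)$, $(b,z,y)$ | if $c_1$ is marked, the tiles of $(c_2,c_3)$ are in $\mathit{Hor}$ and those of $(c_4,c_5)$ are in $\mathit{Ver}$ |
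| 4 | $\{m-1\}$ | $(b,0,0)$, $(b,0,z)$, $(b,1,z)$, $(b,z,0)$, $(b,z,1)$ | the tile of $c_k$ is in $K_k$, for $k=1,\dots,5$ |

Let $P_i(a,b)$ be the set of values of pattern $i$ as $x,y,z,z'$ range over $\{0,1\}$.

The predicates are $\mathit{goal}$, four $d$-ary predicates $e_{ab}$ with $a,b\in\{0,1\}$, a predicate $r_1$ of arity $d+1$, and predicates $r_2,r_3,r_4$ of arity $d+5$. The first $d$ arguments of $e_{ab}$ and $r_i$ are the *index positions*. The program $B$ has the following clauses, where $a,b$ range over $\{0,1\}$ and $\bar y$ is a tuple of distinct variables.

(B1) $\mathit{goal}\leftarrow e_{00}(\underline0),e_{01}(\underline0),e_{10}(\underline0),e_{11}(\underline0)$.

(B2) For each digit $k<\beta-1$ and each length of $\bar y$ from $0$ to $d-1$:
$$e_{ab}(\bar y,k,\beta-1,\dots,\beta-1)\leftarrow e_{b0}(\bar y,k+1,0,\dots,0),\ e_{b1}(\bar y,k+1,0,\dots,0).$$

(B3) $e_{ab}(\bar s)\leftarrow r_i(\bar s,\bar q)$ for each $i$ and $\bar q\in P_i(a,b)$. Here $\bar s$ is $\underline0$ for $i=1$, $\bar y$ for $i=2$, and $\underline{m-1}$ for $i=3,4$.

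(B4) $\mathit{goal}\leftarrow r_i(\bar y,\bar c)$ for each $i$ and $\bar c\in\Gamma_i$.

(B5) $\mathit{goal}\leftarrow A$ for each atom $A$, up to renaming, with a non-digit constant in one index position and distinct variables in all other positions.

The program can be constructed in polynomial time. For $d=1$ its arities are at most six.

**Its models.** Let $Z$ consist of $\mathit{goal}$ and all ground instances of the bodies of (B4) and (B5). Let $W$ be the set of bit strings $w=w_0\dots w_m$. Put
$$Z_w=Z\cup\{e_{w_jw_{j+1}}(\underline j)\mid j<m\}\cup\{r_i(\underline j,\bar q)\mid 1\le i\le4,\ j\in J_i,\ \bar q\in P_i(w_j,w_{j+1})\}.$$

**Lemma 5.** *Inverse entailment is complete for $(B,E)$ iff every clause which subsumes all $Z_w$ subsumes $Z$.*

*Proof.* We check the assumptions of Lemma 4. Consider a ground instance of a clause of $B$ whose head is in $Z_w$. We claim that it has a body atom in $Z_w$. This is clear for (B1), (B4) and (B5). For (B2) and (B3), a non-digit in the head also occurs in an index position of the body, so the body lies in $Z$. Otherwise the head is $e_{w_jw_{j+1}}(\underline j)$ for some $j$. Then the body of (B2) contains $e_{w_{j+1}w_{j+2}}(\underline{j+1})$, and the body of (B3) is in $Z_w$ by definition. So the complement of $Z_w$ is a model of $T$.

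Conversely, take a Herbrand model of $T$. All atoms of $Z$ are false in it. By (B1) some $e_{w_0w_1}(\underline0)$ is false. By (B2) we can choose $w_2,\dots,w_m$ successively so that every $e_{w_jw_{j+1}}(\underline j)$ is false. By (B3) all atoms of $Z_w$ are then false.

Finally, $Z_w\cap Z_{w'}=Z$ when $w'$ is the bitwise complement of $w$, because every triple in a pattern begins with $a$ or $b$. So $\mathrm{Bot}(E,B)=Z$, and the claim follows from Lemma 4. ∎

**An order of length $t$.** Let $F=\{0,1\}^W$ and $g_j(w)=w_j$. For $0\le j\le m$, let $F_j$ be the set of functions in $F$ which depend only on $w_0,\dots,w_{j-1}$. Thus $F_0=\{0,1\}$ and $|F_m|=t$.

Evaluate $\langle x,y\rangle$ pointwise with $a=g_j$. This gives a bijection $F_j^2\to F_{j+1}$. Order $F_0$ by $0<1$, and order $F_{j+1}$ lexicographically through this bijection. The constant functions $0$ and $1$ are then the least and greatest elements of each $F_j$.

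Write $x\lessdot_j y$ if $x,y\in F_j$ and $y$ is the successor of $x$ in $F_j$. The pairs in $\lessdot_{j+1}$ are exactly
$$(\langle x,1\rangle,\langle y,0\rangle)\quad\text{and}\quad(\langle z,x\rangle,\langle z,y\rangle),\qquad\text{where }x\lessdot_jy\text{ and }z\in F_j. \tag{3}$$
We identify $F_m$ with $\{0,\dots,t-1\}$ through its order.

We regard an element of $F^3$ as a function from $W$ to the triples. For $j\in J_i$, an *$(i,j)$-tuple* is a tuple over $F^3$ obtained by evaluating pattern $i$ pointwise, with $a=g_j$, $b=g_{j+1}$ and arbitrary $x,y,z,z'\in F$. A map $\chi$ from $F^3$ to the colours is *good* if it sends every $(i,j)$-tuple into $\Gamma_i$.

**Lemma 6.** *A good map exists iff there is a tiling of side $t$.*

*Proof.* Let $\chi$ be good. We show by induction on $j\le m$ that $\chi(g_j,x,y)$ is marked whenever $x\lessdot_jy$. Row 1 of the table gives the case $j=0$. Row 2 and (3) give the step, since every element of $F_j$ belongs to some pair $z\lessdot_jz'$. Let $\tau(x,y)$ be the tile of $\chi(g_m,x,y)$, for $x,y\in F_m$. By rows 3 and 4, $\tau$ is a tiling.

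Conversely, let $\tau$ be a tiling. For $x\in F$, let $x^\circ\in F_m$ be obtained by setting the argument $w_m$ to $0$. Give $(g,x,y)$ the tile $\tau(x^\circ,y^\circ)$, and mark it iff $g=g_j$ and $x\lessdot_jy$ for some $j\le m$. The condition of row 1 holds. That of row 2 follows from (3), since the $g_j$ are distinct. Those of rows 3 and 4 follow from the conditions on $\tau$, since $x^\circ=x$ for $x\in F_m$. ∎

**Lemma 7.** *A good map exists iff every clause which subsumes all $Z_w$ subsumes $Z$.*

*Proof.* Assume the condition on clauses. Take a variable $v_f$ for each $f\in F^3$. Let $H$ be the disjunction of the atoms $r_i(\underline j,v_{f_1},v_{f_2},\dots)$ over all $i$, all $j\in J_i$ and all $(i,j)$-tuples $(f_1,f_2,\dots)$. The substitution $v_f\mapsto f(w)$ sends $H$ into $Z_w$. So $H\theta\subseteq Z$ for some $\theta$. All index positions of $H$ hold digits, so each atom of $H\theta$ is an instance of a body of (B4). Hence $\chi(f)=v_f\theta$ is good, where $\chi(f)$ is an arbitrary colour if $v_f$ does not occur in $H$.

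Conversely, let $\chi$ be good. Fix a linear order on $W$. Define $h:U^W\to U$ by the first of the following cases that applies.

1. If $f$ is constant, $h(f)$ is its value.
2. If some $f(w)$ is a colour, $h(f)=f(w)$ for the first such $w$.
3. If all values of $f$ are triples, $h(f)=\chi(f)$.
4. Otherwise $h(f)$ is a fixed colour.

Thus $h(f)$ is a colour for every nonconstant $f$.

Let $H\theta_w\subseteq Z_w$ for all $w$. Each variable or constant $s$ of $H$ determines the function $w\mapsto s\theta_w$. Let $\theta$ send each variable to the image of its function under $h$. For constants this agrees with case 1. We show that $A\theta\in Z$ for each atom $A$ of $H$.

If all arguments of $A$ determine constant functions, then $A\theta\in\bigcap_wZ_w=Z$. If some index argument does not determine a constant function with a digit as its value, then $A\theta$ has a non-digit in an index position, so $A\theta\in Z$.

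In the remaining case $A\theta_w=r_i(\underline j,f_1(w),f_2(w),\dots)$, with $i$ and $j$ independent of $w$. For each $w$, either $(f_1(w),f_2(w),\dots)$ lies in $\Gamma_i$, or $j\in J_i$ and this tuple lies in $P_i(w_j,w_{j+1})$.

Suppose the former alternative occurs, and take the first $w$ where it does. For each $k$, this is the first $w$ at which $f_k$ takes a colour. So $h(f_k)=f_k(w)$ for all $k$, and $A\theta\in Z$.

Otherwise choose, for each $w$, bits $x(w),y(w),z(w),z'(w)$ which witness the latter alternative. They show that $(f_1,f_2,\dots)$ is an $(i,j)$-tuple. Each $f_k$ is nonconstant, since its first component is $g_j$ or $g_{j+1}$. So $h(f_k)=\chi(f_k)$, and $A\theta\in Z$ because $\chi$ is good. ∎

Lemmas 5, 6 and 7 complete the proof of parts 1 and 2 of Theorem 6.

### 6.2. Languages with function symbols

*Proof of Theorem 6, part 3.* Incompleteness means that some clause explains $E$, is consistent with $B$, and is not derived. The first condition is $\Sigma^0_1$ and the other two are $\Pi^0_1$. So completeness is in $\Pi^0_2$.

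Whether a register machine halts on all inputs is a $\Pi^0_2$-complete problem [Rogers, 1967]. The usual translation, with one predicate for each instruction, gives a definite program $P$ over $0$ and $s$ such that $P\models\mathit{halts}(s^n(0))$ iff the machine halts on $n$. Let $M(P)$ be its least Herbrand model. With new predicates $q$ and $\mathit{goal}$, put
$$B=P\wedge(\mathit{goal}\leftarrow q(x,0),q(x,s(0)))\wedge(\mathit{goal}\leftarrow q(x,0),\mathit{halts}(x)).$$

Suppose the machine does not halt on $n$. The clause $q(s^n(0),y)\leftarrow$ is correct. It is not derived, because $M(P)\cup\{q(s^n(0),u)\}$ is a model of $T$ for every ground term $u$.

Suppose the machine always halts, and let $H$ explain $E$. Making all predicates of $P$ true and $q,\mathit{goal}$ false gives a model of $T$, in which $H$ must be false. So the negative literals of $H$ use only predicates of $P$, and its positive literals use only $q$ and $\mathit{goal}$.

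The set $M(P)\cup\{q(u,v)\mid v\ne0\}$ is also a model of $T$, so some ground instance $H\theta$ is false in it. Each literal of $H\theta$ is then $\mathit{goal}$, or $q(u,0)$ for some $u$, or $\neg A$ with $A\in M(P)$. All of these lie in $\mathrm{Bot}(E,B)$. ∎

### 6.3. Definite hypotheses

The hardness proof in Section 6.1 uses non-Horn hypotheses. For definite hypotheses and bounded arities the complexity is one exponential lower.

**Theorem 7.** *Fix $r\ge2$. Given a function-free $\mathcal L$ with arities at most $r$, a definite program $B$ and a definite clause $E$, deciding whether every correct definite clause is derived from $E$ under $B$ is NEXPTIME-complete.*

*Proof.* Definite clauses are always consistent with $B$, and we may assume $B\not\models E$. Let $P$ be $B$ together with the Skolemized body atoms of $E$. Call a sequence $A_1,\dots,A_k$ of distinct ground atoms *sufficient* if, together with $P$, it implies the Skolemized head of $E$. Let $C_i$ be the clause with head $A_i$ whose body is the least Herbrand model of $P\wedge A_1\wedge\dots\wedge A_{i-1}$.

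A definite clause $H$ explains $E$ iff it subsumes all $C_i$ for some sufficient sequence. For the "if" part, $P\wedge H\models A_i$ follows by induction on $i$. For the converse, build the least model of $P\wedge H$ by alternately closing under $P$ and adding the head of one violated instance of $H$.

Ignore sequences whose atoms do not all have the same predicate, since no definite clause subsumes all their $C_i$. For each other sufficient sequence, form the product of $C_1,\dots,C_k$. Its terms are the elements of $U^k$, and its literals are those whose $i$-th projection lies in $C_i$ for every $i$. Read $(c,\dots,c)$ as $c$ when $c$ is a constant of $\mathcal L$, and read all other tuples as variables. The product is a definite clause. It subsumes each $C_i$, and it is subsumed by every clause of $\mathcal L$ that does so.

Hence all correct definite clauses are derived iff all these products are derived. As $k$ is polynomially bounded, there are exponentially many products, each of exponential size. Guessing their substitutions gives the upper bound.

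For hardness we use the following result: given digraphs $G_0,G_1,\dots,G_k$, it is NEXPTIME-hard to decide whether there is a homomorphism from the direct product $G=G_1\times\dots\times G_k$ to $G_0$ [ten Cate and Dalmau, 2012, Theorem 1]. We may assume that the digraphs are disjoint and, by repeating a factor, that $k\ge2$. Take new constants $a_0,\dots,a_k$. Let $B$ have the facts $\mathit{edge}(u,v)$ for all edges, the facts $\mathit{in}(a_i,v)$ for all vertices $v$ of $G_i$, and the rules
$$\mathit{goal}\leftarrow p(a_0),\qquad \mathit{goal}\leftarrow p(a_1),\dots,p(a_k).$$
The bottom set consists of $\mathit{goal}$, $p(a_0)$ and the negated facts.

Consider the clause with head $p(y)$ whose body contains $\mathit{in}(y,v_x)$ for each vertex $x$ of $G$, and $\mathit{edge}(v_x,v_{x'})$ for each edge of $G$. It is correct. A substitution which derives it sends $y$ to $a_0$, and so gives a homomorphism $G\to G_0$.

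Conversely, let $h:G\to G_0$ be a homomorphism and $H$ a correct definite clause. As $H$ is false in the least model of $B$, its body uses only $\mathit{edge}$ and $\mathit{in}$. Its head must be $\mathit{goal}$ or some $p(y)$, since otherwise $\mathit{goal}$ would not follow. If some instance of $H$ whose body consists of facts has head $\mathit{goal}$ or $p(a_0)$, then $H$ is derived.

Otherwise there are such instances $H\theta_i$ with heads $p(a_i)$, for $i=1,\dots,k$. Join two terms of $H$ when they occur in a common body atom. The substitution $\theta_i$ sends the connected component of $y$ into $G_i\cup\{a_i\}$. Since $k\ge2$, this component consists of variables. A variable $x$ in it either has $x\theta_i=a_i$ for all $i$, or has $x\theta_i\in G_i$ for all $i$, according to the argument positions in which it occurs. Send $x$ to $a_0$ in the first case and to $h(x\theta_1,\dots,x\theta_k)$ in the second. Outside the component use $\theta_1$. This substitution sends $H$ into the bottom set. ∎

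## 7. Concluding Remarks

We showed that, over a finite language without equality, a fixed library makes inverse entailment sound and complete w.r.t. implication. A definite library suffices for Horn hypotheses, and in general no Horn library suffices for all clauses. We also determined the complexity of deciding whether the rule is complete without a library.

Theorem 2 describes which hypotheses can be found, and it makes no claim that the search is efficient. The bottom set under the library is infinite. By Theorem 5, even for function-free programs an exact subset of it may have to be triply exponential in size.

One case remains unclassified here. For definite $B$, $E$ and $H$ in function-free languages of unbounded arity, the proof of Theorem 7 gives membership in N2EXPTIME. We have not proved a matching lower bound.

## References

[Calì *et al.*, 2012] A. Calì, G. Gottlob, and A. Pieris. Towards More Expressive Ontology Languages: The Query Answering Problem. *Artificial Intelligence*, 193:87–128, 2012.

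[Furukawa *et al.*, 1997] K. Furukawa, T. Murakami, K. Ueno, T. Ozaki, and K. Shimazu. On a Sufficient Condition for the Existence of Most Specific Hypothesis in Progol. JSAI Research Report SIG-FAI-9603, pages 56–61, 1997.

[Idestam-Almquist, 1995] P. Idestam-Almquist. Generalization of Clauses under Implication. *J. of Artificial Intelligence Research*, 3:467–489, 1995.

[Inoue, 2004] K. Inoue. Induction as Consequence Finding. *Machine Learning*, 55:109–135, 2004.

[Kimber *et al.*, 2009] T. Kimber, K. Broda, and A. Russo. Induction on Failure: Learning Connected Horn Theories. In *Proceedings of LPNMR 2009*. Springer, 2009.

[Lloyd, 1987] J. W. Lloyd. *Foundations of Logic Programming*, second edition. Springer, 1987.

[Manna and Waldinger, 1980] Z. Manna and R. Waldinger. A Deductive Approach to Program Synthesis. *ACM Transactions on Programming Languages and Systems*, 2:90–121, 1980.

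[Muggleton, 1995] S. Muggleton. Inverse Entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[Muggleton, 1998] S. Muggleton. Completing Inverse Entailment. In *Proceedings of ILP-98* (LNAI 1446). Springer, 1998.

[Nienhuys-Cheng and de Wolf, 1996] S.-H. Nienhuys-Cheng and R. de Wolf. Least Generalizations and Greatest Specializations of Sets of Clauses. *J. of Artificial Intelligence Research*, 4:341–363, 1996.

[Plotkin, 1971] G. D. Plotkin. *Automatic Methods of Inductive Inference.* PhD thesis, Edinburgh University, 1971.

[Ray *et al.*, 2003] O. Ray, K. Broda, and A. Russo. Hybrid Abductive Inductive Learning: A Generalisation of Progol. In *Proceedings of ILP 2003* (LNAI 2835). Springer, 2003.

[Rogers, 1967] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

[Schwarzentruber, 2019] F. Schwarzentruber. The Complexity of Tiling Problems. arXiv:1907.00102, 2019.

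[ten Cate and Dalmau, 2012] B. ten Cate and V. Dalmau. A Note on the Product Homomorphism Problem and CQ-Definability. arXiv:1212.3534, 2012.

[Willard, 2010] R. Willard. Testing Expressibility Is Hard. In *Proceedings of CP 2010* (LNCS 6308), pages 9–23. Springer, 2010.

[Yamamoto, 1997] A. Yamamoto. Which Hypotheses Can Be Found with Inverse Entailment? In *Proceedings of ILP-97* (LNAI 1297). Springer, 1997.

[Yamamoto and Fronhöfer, 2000] A. Yamamoto and B. Fronhöfer. Hypotheses Finding via Residue Hypotheses with the Resolution Principle. In *Proceedings of ALT 2000* (LNAI 1968), pages 156–165. Springer, 2000.

[Yamamoto *et al.*, 2012] Y. Yamamoto, K. Inoue, and K. Iwanuma. Inverse Subsumption for Complete Explanatory Induction. *Machine Learning*, 86:115–139, 2012.
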